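# Exact Samples Do Not Identify Stochastic Transition Maps, but Self-Consistency Does

Claude

*Autonomous unpublished manuscript*

## Abstract

Few-step samplers such as Stochastic Transition-Map Distillation (STMD) draw a clean sample from a learned denoiser and take a Gaussian bridge step toward it. We ask which properties of such a sampler force the denoiser to be the Bayes posterior. Exact sampling under every step schedule does not: in dimension $d\ge2$, every positive continuous density on a convex domain has a *deterministic* denoiser that achieves it. The Chapman–Kolmogorov equation does: if two steps always agree in law with one, the denoiser is the posterior of its own one-step distribution. This needs no smoothness or gradient structure, only a finite first moment, and it fails under every lower moment. For samplers with exact marginals, we bound the Kullback–Leibler error of the transitions by $\sqrt d$ times a Wasserstein consistency defect, and show that the bound is sharp up to a constant. For arbitrary samplers checked on finitely many noise levels, we prove a dimension-free bound on the error per coordinate.

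## 1 Introduction and Motivation

A standard diffusion model predicts the mean of the denoising posterior $p(x_0|x_t)$, which suffices only for small steps. Several methods therefore learn to sample this posterior (Xiao et al., 2022; De Bortoli et al., 2025; Holderrieth et al., 2026; Potaptchik et al., 2026).

The STMD method of Rapakoulias et al. (2026) trains a conditional Mean Flow $q(x_0|x_t)$ and forms the kernels

$$\int q(\mathrm dx_0|x_t)\,p(x_{t'}|x_0,x_t),\qquad t'<t,$$

where the last factor is the Gaussian bridge. If $q$ is the posterior, these are the transition probabilities of the reverse SDE. They then have two properties. They produce exact samples whatever the step schedule, and they compose, so that two steps from a given state have the law of one long step.

The formula makes sense for any conditional generator $q$, which raises the converse question: *does either property force $q$ to be the posterior?* The first property is what plots of sample quality against the number of steps assess. The second is what it means for the kernels to be transition maps, and it makes no reference to data or to a teacher.

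We answer both parts.

- **Exact samples do not force the posterior.** A single deterministic prediction per noise level can be exact for all step sizes at once (Theorem 1). For compactly supported data, this is impossible in dimension one or on a disconnected support (Proposition 1).
- **Composition does force it.** We prove this for all measurable denoisers with a finite first moment (Theorem 2). The moment exponent is optimal.
- **The implication is stable.** We give a sharp bound for exact samplers (Theorem 3) and a finite-grid bound for arbitrary ones (Theorem 4).

## 2 Preliminaries

### 2.1 Denoisers and Their Transition Maps

Let $x_t=\alpha_tx_0+\sigma_t\epsilon$ be the forward process. We use the *level* $\lambda=\alpha_t^2/\sigma_t^2$ as time and $y=\alpha_tx_t/\sigma_t^2$ as the state. The reverse process is then $\lambda X+B_\lambda$, where $X$ is the clean sample and $B$ is an independent Brownian motion (El Alaoui and Montanari, 2022). It starts from the state $0$ at level $0$. Throughout, $W_\tau$ denotes a fresh $\mathcal N(0,\tau I_d)$ vector, and $\|V\|_2=(\mathbb E|V|^2)^{1/2}$.

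A *denoiser* $q$ consists of a law $p=q_0(\cdot|0)$ on $\mathbb R^d$ and an arbitrary Markov kernel $q_a(\cdot|u)$ for each $a>0$. Thus $p$ is the output law of the one-step sampler. In these coordinates, the STMD step from level $a$ to level $b>a$ is

$$P_{a,b}(u)=\mathrm{Law}\big(u+(b-a)\hat X+W_{b-a}\big),\qquad \hat X\sim q_a(\cdot|u).\tag{1}$$

The sampler takes finitely many such steps and returns one last draw from the denoiser.

Let $X\sim p$ and $\mu_a=\mathrm{Law}(aX+W_a)$. The posterior of $p$ is

$$q_a^*(\mathrm dx|u)\propto e^{\langle u,x\rangle-a|x|^2/2}\,p(\mathrm dx).$$

Its kernels (1) are the transitions of $\lambda X+B_\lambda$. By Bayes' rule, for $a>0$ they have densities

$$P^*_{a,b}(u,y)=\frac{\mu_b(y)}{\mu_a(u)}\;\mathcal N\Big(u;\frac ab\,y,\frac{a(b-a)}b I_d\Big).\tag{2}$$

We measure the error of the transitions by

$$D(a,b)=\mathbb E_{U\sim\mu_a}\,\mathrm{KL}\big(P_{a,b}(U)\,\|\,P^*_{a,b}(U)\big).$$

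### 2.2 Exactness and Consistency

For $0\le a<b$ and $\tau=b-a$, draw in turn

$$U\sim\mu_a,\qquad \hat X\sim q_a(\cdot|U),\qquad Y=U+\tau\hat X+W_\tau,\qquad X'\sim q_b(\cdot|Y).\tag{3}$$

Whenever $U$ appears together with $X$, they are coupled by $U=aX+W_a$.

The denoiser is **exact at level $a$** if $\mu_aP_{a,b}=\mu_b$ for all $b>a$. It is **exact** if this holds at every level. Since Gaussian convolution is injective, exactness at $a$ is equivalent to

$$U+h\hat X\overset d=U+hX\qquad\text{for all }h\ge0.\tag{4}$$

Dividing by $h$ and letting $h\to\infty$ gives $\hat X\sim p$. An exact denoiser therefore returns a sample of $p$ under every schedule.

The denoiser is **consistent** if, for all $0\le a<b<c$, it satisfies the Chapman–Kolmogorov equation

$$(P_{a,b}P_{b,c})(u)=P_{a,c}(u)\qquad\text{for }\mu_a\text{-a.e. }u.\tag{5}$$

Exactness is the case $a=0$ of (5).

## 3 Identifying the Posterior from the Sampler

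### 3.1 Exact Sampling with a Deterministic Denoiser

For one fixed $h$, a transport map gives a deterministic solution of (4). Exactness asks one map to solve it for all $h$ simultaneously, and this is still possible.

**Theorem 1.** *Let $d\ge2$. Suppose that $p$ has a density that is positive and continuous on a convex open set $\Omega\subseteq\mathbb R^d$ and vanishes elsewhere. For every $a>0$ there is a Borel map $f_a:\mathbb R^d\to\mathbb R^d$ such that*

$$rU+sf_a(U)\overset d=rU+sX\qquad\text{for all }r,s\in\mathbb R.\tag{6}$$

*In particular, the denoiser $q_a(\cdot|u)=\delta_{f_a(u)}$ is exact.*

The theorem covers every Gaussian-smoothed distribution, however well separated its modes. By (6), the same maps make DDIM and denoise-then-renoise sampling exact under every schedule, and the residual $U-af_a(U)$ is exactly $\mathcal N(0,aI_d)$. Yet $\delta_{f_a(u)}$ is singular with respect to the posterior for every $u$.

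The construction splits the noisy states into thin stripes that favour one of two predictions. The stripes run parallel to the difference of those predictions. This uses a second dimension and room between the predictions, and neither can simply be dropped.

**Proposition 1.** *Let $p$ have compact support and let $q$ be exact at $a>0$. If $C$ is relatively open and closed in the support of $p$, then $q_a(C|u)=q_a^*(C|u)$ for a.e. $u$. If $d=1$, then $q_a(\cdot|u)=q_a^*(\cdot|u)$ for a.e. $u$.*

### 3.2 Consistent Transition Maps

Imposing (5) from intermediate states removes all of this freedom.

**Theorem 2.** *Suppose that $\int|x|\,p(\mathrm dx)<\infty$. The denoiser $q$ is consistent if and only if, for every $a>0$, $q_a(\cdot|u)=q_a^*(\cdot|u)$ for a.e. $u$.*

A consistent model is thus determined by its one-step samples. If these follow the data distribution, all of its transitions are those of the reverse SDE. Smoothness in the state and the gradient structure of the mean follow from (5). Section 5 shows that the theorem is false if $p$ is only assumed to have all moments of order below one.

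The theorem also applies to a sampler started from a state $y_1$ at a level $\lambda_1>0$, as happens when $\alpha_1>0$. The step (1) is invariant under translations, so we may apply Theorem 2 to $q_{\lambda_1+a}(\cdot|y_1+u)$. The resulting prior is $e^{-\langle y_1,x\rangle+\lambda_1|x|^2/2}q_{\lambda_1}(\mathrm dx|y_1)$, which may have infinite mass.

### 3.3 Stability Theory

We measure the failure of (5) in the 2-Wasserstein distance $\mathcal W_2$. Its two sides agree at $c=b$, and they separate at the rate

$$\omega(a,b)=\liminf_{h\downarrow0}\frac1h\Big(\mathbb E\,\mathcal W_2^2\big((P_{a,b}P_{b,b+h})(U),\,P_{a,b+h}(U)\big)\Big)^{1/2}.$$

**Theorem 3.** *Let $q$ be exact and $\int|x|\,p(\mathrm dx)<\infty$. For all $0<a<b$,*

$$D(a,b)\le\sqrt{d\,(b-a)}\;\sup_{a<c<b}\omega(a,c).\tag{7}$$

*Moreover, if $\omega(a,b)=0$ for a single $b>a$, then $q_a(\cdot|u)=q_a^*(\cdot|u)$ for a.e. $u$.*

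Section 5 gives a family that attains (7) within a factor of $24$ in every even dimension.

A trained model is not exact, and it may be examined at only finitely many levels. For this case define, with the variables in (3), the per-coordinate defect

$$\varepsilon(a,b,c)^2=\frac1d\,\mathbb E\,\mathcal W_2^2\Big(\mathrm{Law}\big(Y+(c-b)X'\mid U\big),\ \mathrm{Law}\big(Y+(c-b)\hat X\mid U\big)\Big).$$

It compares redrawing the prediction at level $b$ with keeping the old one. Adding $W_{c-b}$ to both variables gives the two sides of (5), so the defect vanishes exactly when (5) holds.

**Theorem 4.** *Fix $0<a<b$ and $n\ge2$, and let $\lambda_k=a+k(b-a)/n$. Let $q$ be any denoiser with $\int|x|^2p(\mathrm dx)\le d$. Suppose that its defect is at most $\varepsilon\le1/n$ on every increasing triple from $\{0,\lambda_0,\dots,\lambda_n\}$. Then*

$$\frac{D(a,b)}d\le C\Big(\frac{\log n}n+n\varepsilon\Big),$$

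*where $C$ depends only on $a$ and $b$.*

The first term is optimal up to the logarithm; see Proposition 2 in Appendix B. Taking $n=\lceil(\varepsilon^{-1}\log\varepsilon^{-1})^{1/2}\rceil$ gives the following.

**Corollary 1.** *If $\int|x|^2p(\mathrm dx)\le d$ and the defect is at most $\varepsilon\in(0,1/4]$ on all increasing triples from $\{0\}\cup[a,b]$, then $D(a,b)/d\le C\sqrt{\varepsilon\log(1/\varepsilon)}$.*

## 4 Related Literature

**Supervised identification of the posterior.** Rapakoulias et al. (2026) bound the posterior error by a conditional Mean Flow loss, which is trained on pairs $(x_0,x_t)$. Yesiltepe et al. (2026) identify the posterior by matching tilted means to a teacher. Theorems 2–4 use only agreement of the model with itself.

**Marginal matching.** Salimans et al. (2024) and Zhou et al. (2025) train a generator followed by a bridge step to reproduce the noisy marginals. The latter work is the closest to Theorem 1. It notes that the minimizer is not unique and obtains a deterministic one, which may depend on the target time and is used with a noiseless interpolant. Our map serves all target times and also the noisy bridge. For infinitesimal steps, the freedom to add a divergence-free current to the dynamics is well known (Horvat and Pfister, 2024).

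**Self-consistency.** The closest result to Theorem 2 is that of Daras et al. (2023). They conclude that a mean denoiser is Bayesian from two hypotheses: it is a martingale along its own SDE, and its implied score is the gradient of a log-density. The second hypothesis cannot be dropped for means. For an antisymmetric matrix $J\ne0$, the drift $((1+\lambda)I_d+J)^{-1}y$ has the martingale property and is not a gradient. Theorem 2 shows that the kernels (1) need no such hypothesis. Chapman–Kolmogorov losses have been used to train stochastic flows (Kiyohara et al., 2025), but we know of no identification or stability theorem for them of this kind.

**Bridges and proof techniques.** Schrödinger bridges are characterized as Markov mixtures of reference bridges (Léonard, 2014). That hypothesis concerns the law of the whole path, whereas (1) prescribes only two-time laws. The proof of Theorem 1 uses the Baire category form of convex integration, as in De Lellis and Székelyhidi (2009), with the operator of John (1938) as a potential. Lemma 3 is a version of the Wasserstein continuity of entropy (Polyanskiy and Wu, 2016), proved through a gradient estimate of the type in Hamilton (1993).

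## 5 Examples

In the rotation examples, $d$ is even, $p=\mathcal N(0,I_d)$, and $J$ is a matrix with $J^\top=-J$ and $J^2=-I_d$.

**A rotation.** For Gaussian data, Theorem 1 has a linear solution. In variance-preserving coordinates, predict $\hat x_0=\alpha_tx_t+\sigma_tJx_t$. Both $rx_t+s\hat x_0$ and $rx_t+sx_0$ are centered Gaussians with covariance $(r^2+2rs\alpha_t+s^2)I_d$.

**Cauchy data.** Let $p$ have characteristic function $e^{-|z|}$, so that it has all moments of order below one. Let the denoiser ignore its input: $q_a(\cdot|u)=p$. Then $P_{a,b}$ is convolution with the law whose characteristic function is $e^{-(b-a)(|z|+|z|^2/2)}$, so (5) holds. This denoiser is consistent and is not the posterior. Hence the moment exponent in Theorem 2 is optimal.

**A small rotation.** For $0<\kappa\le1$, let $q_\lambda(\cdot|u)=\mathcal N(M_\lambda u,S_\lambda I_d)$ with

$$M_\lambda=\frac{I_d}{1+\lambda}+\frac{\kappa J}{(1+\lambda)^2},\qquad S_\lambda=\frac1{1+\lambda}-\frac{\kappa^2\lambda}{(1+\lambda)^3}.$$

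Write $A=1+a$, $B=1+b$ and $\tau=b-a$. Since $U\sim\mathcal N(0,aAI_d)$, we have $\mathrm{Cov}(\hat X)=I_d$, and the symmetric part of $\mathrm{Cov}(\hat X,U)$ is $aI_d$. So (4) holds and $q$ is exact.

The kernel $P_{a,b}$ has variance $v=\tau^2S_a+\tau$ per coordinate, and $P_{a,b}^*$ has variance $v^*=\tau B/A$. The mean squared difference of their means is $\kappa^2a\tau^2/A^3=v^*-v$ per coordinate. Therefore

$$D(a,b)=\frac d2\log\frac{v^*}v=-\frac d2\log\Big(1-\frac{\kappa^2a\tau}{A^2B}\Big).$$

The two Gaussians in the definition of $\omega$ have means that differ by

$$h\big[M_b(I_d+\tau M_a)-M_a\big]U=-\frac{h\kappa^2\tau}{A^2B^2}\,U.$$

Their variances differ by $2h(v/B-\tau S_a)+O(h^2)=2h\kappa^2a\tau/(A^2B)+O(h^2)$. Using $v\ge\tau$,

$$\omega(a,b)^2=d\kappa^4\Big(\frac{a\tau^2}{A^3B^4}+\frac{a^2\tau^2}{A^4B^2v}\Big)\le d\kappa^4.$$

At $(a,b)=(1,2)$, the right side of (7) is at most $d\kappa^2$, while $D(1,2)\ge d\kappa^2/24$. With $\kappa=d^{-1/3}$, the rate $\omega$ tends to zero uniformly while $D(1,2)\to\infty$.

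## 6 Conclusions and Limitations

For samplers of the STMD form, perfect samples at every number of steps do not show that the transitions are correct. Correct one-step samples together with the Chapman–Kolmogorov equation do.

The maps in Theorem 1 are only shown to be Borel, and connected non-convex supports remain open. Theorem 4 measures the defect before the last Gaussian noise is added, which is a stronger requirement than measuring it afterwards. We do not know whether the exponent $1/2$ in Corollary 1 is optimal. Finally, Wasserstein defects are hard to estimate in high dimension, so these bounds do not by themselves give an efficient test.

---

# Supplementary Material

Appendix A proves the results of Section 3. Appendix B shows that the grid term in Theorem 4 is necessary.

## A Proofs of the Main Results

### A.1 Proof of Theorem 1

Fix $a>0$. The density $\pi^*$ of $(U,X)$ is positive and continuous on $S=\mathbb R^d\times\Omega$. Call $g\in C_c^\infty(S)$ *invisible* if

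$$\int F(ru+sx)\,g(u,x)\,\mathrm du\,\mathrm dx=0$$

for all smooth $F$ and all $r,s\in\mathbb R$. Call $\pi=\pi^*+g$ *admissible* if $g$ is invisible and $\pi>0$ on $S$. Taking $F=1$ shows that such a $\pi$ is a probability density.

Let $\mathcal K$ be the weak closure of the admissible laws among probability measures on $\mathbb R^{2d}$. It is nonempty and completely metrizable. Under every law in $\mathcal K$, each combination $ru+sx$ has the same distribution as under $\pi^*$. It remains to find a law in $\mathcal K$ that is concentrated on a graph. Define

$$V(\Pi)=\inf_{f\text{ Borel}}\int\min\{1,|x-f(u)|\}\,\mathrm d\Pi.$$

**Step 1: decomposition.** Fix an admissible $\pi$, a weakly open neighbourhood $O$ of it, and $\eta>0$. We can write

$$\pi(u,x)=\varrho(u,x)+\sum_{i=1}^nw_i(u)\phi_i(x),\qquad\phi_i=\phi(\cdot-x_i).\tag{8}$$

Here $\varrho$ is continuous and positive on $S$ with $\int\varrho<\eta$, and the weights $w_i\in C_c^\infty(\mathbb R^d)$ are nonnegative. Each $\phi_i\in C_c^\infty(\Omega)$ is a probability density supported within distance $\eta$ of $x_i$.

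To obtain (8), choose finitely many closed cubes $Q\times Q'\subset S$ of a fine grid, such that the lower Darboux sum of $\pi$ exceeds $1-\eta/2$. In the corresponding step function, replace the indicators of $Q$ and $Q'$ by translates of one smooth function. Choose this function with values in $[0,1)$, support inside the cube, and nearly full integral.

**Step 2: an invisible exchange of mass.** For $k,e\in\mathbb R^d$ and $\Psi\in C_c^\infty(S)$, the function

$$g=(\partial_k^u\partial_e^x-\partial_e^u\partial_k^x)\Psi$$

is invisible. This follows by integrating by parts, since the same operator annihilates $F(ru+sx)$.

Fix $i\ne j$ and put $e=x_j-x_i$. Since $d\ge2$, there is a unit vector $k\perp e$. By convexity, $\Phi=\int_0^1\phi(\cdot-x_i-te)\,\mathrm dt$ belongs to $C_c^\infty(\Omega)$, and $\partial_e\Phi=\phi_i-\phi_j$. Put

$$M=\sup\sum_lw_l,\qquad c=\frac{w_iw_j}M,\qquad\Psi=\frac1m\,c(u)\sin(m\langle k,u\rangle)\,\Phi(x).$$

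As $k\perp e$, the resulting invisible function is

$$g_m=c\cos(m\langle k,u\rangle)(\phi_i-\phi_j)+\frac{\sin(m\langle k,u\rangle)}m\big(\partial_kc\;\partial_e\Phi-\partial_ec\;\partial_k\Phi\big).$$

We absorb the first term into the weights, replacing $w_i$ and $w_j$ by

$$w_i+c\cos(m\langle k,u\rangle)\qquad\text{and}\qquad w_j-c\cos(m\langle k,u\rangle).$$

These are nonnegative because $c\le\min(w_i,w_j)$, and their sum is unchanged.

We absorb the second term into $\varrho$. It has integral zero, because $g_m$ and the first term do. It is $O(1/m)$ uniformly and is supported in a fixed compact subset of $S$. Hence, for large $m$, $\pi+g_m$ is admissible and has the form (8) with the same $\phi_l$ and the same $\int\varrho$.

By the Riemann–Lebesgue lemma, $\pi+g_m\to\pi$ weakly as $m\to\infty$. By the same lemma, the change in $\mathcal E=\sum_l\int w_l^2$ tends to $\int c^2$.

**Step 3: iteration.** Fix $\zeta>0$. Whenever some pair $i\ne j$ has $\int w_i^2w_j^2>\zeta$, apply Step 2 to it. Choose $m$ so large that the new law stays in $O$ and $\mathcal E$ increases by at least $\zeta/(2M^2)$. The function $w=\sum_lw_l$ never changes and $\mathcal E\le\int w^2$, so the procedure stops.

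Let $L$ be the volume of the support of $w$. At termination, Hölder's inequality gives $\int\min(w_i,w_j)\le L^{3/4}\zeta^{1/4}$ for all $i\ne j$. Set $f(u)=x_i$, where $i$ is the first index maximizing $w_i(u)$. This choice shows that the final law has

$$V\le2\eta+n^2L^{3/4}\zeta^{1/4},$$

which is below $3\eta$ for small $\zeta$. Thus $\{V<\delta\}$ is dense in $\mathcal K$ for every $\delta>0$.

**Step 4: Baire's theorem.** By Lusin's theorem, the infimum defining $V$ may be restricted to continuous $f$. So $V$ is upper semicontinuous, and each set $\{V<\delta\}$ is also open. Baire's theorem gives $\Pi\in\mathcal K$ with $V(\Pi)=0$. There are then Borel maps $f^{(l)}$ with $f^{(l)}(u)\to x$ in $\Pi$-probability. A subsequence converges almost surely, so $x=f_a(u)$ almost surely for a Borel map $f_a$. This proves (6), and hence (4). ∎

### A.2 Proof of Proposition 1

By (4), $\hat X+sU\overset d=X+sU$ for all $s\ge0$. The vector $U$ has Gaussian tails. For $F\in C_c^\infty(\mathbb R^d)$ we may therefore differentiate $k$ times at $s=0$ to obtain

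$$\mathbb E\,\nabla^kF(\hat X)[U,\dots,U]=\mathbb E\,\nabla^kF(X)[U,\dots,U].$$

Let $F$ equal a homogeneous polynomial $G$ of degree $k$ near $C$, and zero near the rest of the support. Then $\mathbb E[G(U)1_C(\hat X)]=\mathbb E[G(U)1_C(X)]$. The measures $q_a(C|u)\mu_a(\mathrm du)$ and $q^*_a(C|u)\mu_a(\mathrm du)$ thus have the same moments. They have Gaussian tails, so they are equal.

If $d=1$, take $F(x)=x^{k+l}$ near the support. All mixed moments of $(U,\hat X)$ and $(U,X)$ then agree, so the two laws are equal. ∎

### A.3 Proofs of Theorems 2 and 3

The first lemma is the only place where the moment assumption is used.

**Lemma 1.** *If $\int|x|\,p(\mathrm dx)<\infty$ and $q$ is exact at $a>0$, then $N=U-a\hat X$ satisfies $\mathbb E|N|^2=ad$.*

*Proof.* Dividing (4) by $a+h$ gives $\hat X+sN\overset d=X+sW_a$ for $0<s\le1/a$. By continuity this also holds at $s=0$.

Let $\varphi_L(x)=|x|^2$ for $|x|\le L$, and $\varphi_L(x)=2L|x|-L^2$ otherwise. This function is convex, grows linearly, and has a 2-Lipschitz gradient. Hence

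$$\delta_L(x,v)=\varphi_L(x+2v)-2\varphi_L(x+v)+\varphi_L(x)$$

lies in $[0,2|v|^2]$ and tends to $2|v|^2$ as $L\to\infty$.

Take $s=1/(2a)$. The three terms are separately integrable, so

$$\mathbb E\,\delta_L(\hat X,sN)=\mathbb E\,\delta_L(X,sW_a)\longrightarrow2s^2ad.$$

Fatou's lemma gives $\mathbb E|N|^2\le ad$, and dominated convergence then gives equality. ∎

**Lemma 2.** *Let $Y$ have a smooth positive density $\rho$ with $\nabla\log\rho(Y)\in L^2$. Let $V,V'$ be random vectors on the same space with $V-V'\in L^2$. Let $w(h)$ be the $\mathcal W_2$ distance between the laws of $Z_h=Y+hV+W_h$ and $Z_h'=Y+hV'+W_h$. Then*

$$\big|\mathbb E\langle V-V',\nabla\log\rho(Y)\rangle\big|\le\|\nabla\log\rho(Y)\|_2\;\liminf_{h\downarrow0}\frac{w(h)}h.$$

*Proof.* Use the same noise $W_h=\sqrt h\,W_1$ in both variables. This shows $w(h)\le h\|V-V'\|_2$. For $F\in C_c^\infty$, dominated convergence gives

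$$h^{-1}\mathbb E[F(Z_h)-F(Z_h')]\to\mathbb E\langle V-V',\nabla F(Y)\rangle.$$

Taylor's formula under an optimal coupling gives

$$|\mathbb E[F(Z_h)-F(Z_h')]|\le\|\nabla F(Z_h)\|_2\,w(h)+C_F\,w(h)^2.$$

Since $\|\nabla F(Z_h)\|_2\to\|\nabla F(Y)\|_2$, the claim holds with $F$ in place of $\log\rho$.

Now take $F(y)=\chi(y/L)\,M\tanh(M^{-1}\log\rho(y))$, where $\chi$ is a smooth cutoff equal to one near the origin. Letting $L\to\infty$ and then $M\to\infty$ gives $\nabla F\to\nabla\log\rho$ in $L^2(\rho)$. ∎

**Proof of Theorem 3.** Use the variables in (3), and write $W$ for the noise $W_\tau$ in $Y$. By exactness, $Y\sim\mu_b$. Draw also $X^*\sim q_b^*(\cdot|Y)$ with fresh randomness. By Lemma 1, the vectors

$$Y-b\hat X=N+W,\qquad Y-bX',\qquad Y-bX^*$$

are in $L^2$. So are all differences among $\hat X$, $X'$ and $X^*$.

Define the conditional and marginal scores

$$\xi=\nabla_y\log P_{a,b}(U,Y)=-\frac{\mathbb E[W\mid U,Y]}\tau,\qquad\bar\xi=\nabla\log\mu_b(Y)=\mathbb E[\xi\mid Y].$$

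In particular, $\mathbb E|\xi|^2\le d/\tau$. Define also

$$R=\frac1\tau\Big(\frac abY-U\Big)=\frac a{b\tau}W-\frac Nb.\tag{9}$$

Tweedie's formula gives $\mathbb E[\hat X\mid U,Y]=(Y-U)/\tau+\xi$ and $\mathbb E[X^*\mid U,Y]=Y/b+\bar\xi$. Together with (2), this yields

$$\Delta_{a,b}:=\nabla_y\log\frac{P_{a,b}}{P^*_{a,b}}(U,Y)=\xi-\bar\xi+R=\mathbb E[\hat X-X^*\mid U,Y].\tag{10}$$

We abbreviate $\Delta=\Delta_{a,b}$.

*Orthogonality.* For each $V\in\{\hat X,X',X^*\}$, the variable $Y+hV+W_h$ has law $\mu_{b+h}$. These three facts are the exactness of $q$ at $a$, of $q$ at $b$, and of $q^*$ at $b$. Lemma 2 with $w=0$ gives

$$\mathbb E\langle\Delta,\bar\xi\rangle=\mathbb E\langle\hat X-X^*,\bar\xi\rangle=0,\qquad\mathbb E\langle X'-X^*,\bar\xi\rangle=0.\tag{11}$$

Since $\mathbb E\langle\xi-\bar\xi,\bar\xi\rangle=0$, the first identity implies $\mathbb E\langle R,\bar\xi\rangle=0$.

Next, $N$ and $W$ are independent, and $R$ is a function of $(U,Y)$. So Lemma 1 and (9) give

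$$\mathbb E|R|^2=\frac{a^2d}{b^2\tau}+\frac{ad}{b^2}=\frac{ad}{b\tau},\qquad\mathbb E\langle R,\xi\rangle=-\frac{\mathbb E\langle R,W\rangle}\tau=-\frac{ad}{b\tau}.$$

Hence $\mathbb E\langle\Delta,R\rangle=0$.

*The main identity.* We have shown that $\Delta$ is orthogonal to $\bar\xi$ and to $R$. By (10),

$$\mathbb E|\Delta|^2=\mathbb E\langle\Delta,\xi\rangle=\mathbb E\langle\hat X-X^*,\xi\rangle.$$

The pair $(X',X^*)$ is conditionally independent of $U$ given $Y$. Thus $\mathbb E\langle X'-X^*,\xi\rangle=\mathbb E\langle X'-X^*,\bar\xi\rangle$, which vanishes by (11). We conclude that

$$\mathbb E|\Delta|^2=\mathbb E\langle\hat X-X',\xi\rangle.$$

Apply Lemma 2 conditionally on $U$, with $V=\hat X$ and $V'=X'$. The two laws compared there are $P_{a,b+h}(U)$ and $(P_{a,b}P_{b,b+h})(U)$. Take a sequence of values of $h$ attaining the limit inferior in $\omega(a,b)$. The Cauchy–Schwarz inequality and Fatou's lemma then give

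$$\mathbb E|\Delta_{a,b}|^2\le\omega(a,b)\sqrt{d/(b-a)}.\tag{12}$$

*Conclusion.* If $\omega(a,b)=0$, then $\Delta=0$ almost surely. For a.e. $u$, the smooth positive probability densities $P_{a,b}(u,\cdot)$ and $P^*_{a,b}(u,\cdot)$ then have a constant ratio, so they are equal. Deconvolving in (1) gives $q_a(\cdot|u)=q_a^*(\cdot|u)$.

For (7) we use the mismatched estimation formula (Verdú, 2010). Let $Q,Q'$ be priors on $\mathbb R^d$ with finite second moments. Let $Q_\gamma,Q'_\gamma$ be the corresponding laws of $\gamma X+W_\gamma$, and let $m_\gamma,m_\gamma'$ be the posterior means. Then

$$\mathrm{KL}(Q_\tau\|Q'_\tau)=\frac12\int_0^\tau\mathbb E_{Q_\gamma}|m_\gamma-m'_\gamma|^2\,\mathrm d\gamma.$$

Take $Q=q_a(\cdot|u)$ and $Q'=q_a^*(\cdot|u)$, which have finite second moments for a.e. $u$ by Lemma 1. Averaging over $u$ and using (10),

$$D(a,b)=\frac12\int_a^b\mathbb E|\Delta_{a,c}|^2\,\mathrm dc.$$

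Inserting (12) proves (7). ∎

**Proof of Theorem 2.** A consistent denoiser is exact and has $\omega\equiv0$, so Theorem 3 applies. Conversely, the kernels $P^*_{a,b}$ satisfy (5), because they are the transitions of the Markov process $\lambda X+B_\lambda$. They have densities, so changing each $q_a^*$ on a null set preserves (5). ∎

### A.4 Proof of Theorem 4

Write $H$ for differential entropy and $\mathrm I$ for mutual information. The cross-entropy $H(\nu,\rho)=-\int\log\rho\,\mathrm d\nu$ satisfies $H(\nu,\rho)\ge H(\nu)$.

**Lemma 3.** *Let $\rho=\nu_0*\mathcal N(0,\tau I_d)$ with $\int|z|^2\mathrm d\nu_0\le Md$. If $\mathcal W_2(\nu,\rho)\le w$, then*

$$|H(\nu,\rho)-H(\rho)|\le w\sqrt{\frac d\tau\Big(1+\log\Big(1+\frac M\tau\Big)\Big)}+\frac{w^2}{2\tau}.$$

*Proof.* Define $\ell\ge0$ by $\rho=(2\pi\tau)^{-d/2}e^{-\ell^2/(2\tau)}$, and let $\nu_y(\mathrm dz)\propto e^{-|y-z|^2/(2\tau)}\nu_0(\mathrm dz)$. Then

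$$\ell(y)^2=\int|y-z|^2\mathrm d\nu_y+2\tau\,\mathrm{KL}(\nu_y\|\nu_0),\qquad\nabla\frac{\ell^2}2(y)=\int(y-z)\,\mathrm d\nu_y.$$

So $|\nabla(\ell^2/2)|\le\ell$, and $\ell$ is 1-Lipschitz. Its norms in $L^2(\nu)$ and $L^2(\rho)$ therefore differ by at most $w$, which gives

$$|H(\nu,\rho)-H(\rho)|\le\frac{2w\|\ell\|_{L^2(\rho)}+w^2}{2\tau}.$$

The Gaussian bound $H(\rho)\le\frac d2\log(2\pi e(M+\tau))$ gives $\|\ell\|^2_{L^2(\rho)}\le\tau d(1+\log(1+M/\tau))$. ∎

**Proof of Theorem 4.** Put $T=b-a$ and $h=T/n$. Constants $C$ depend only on $a$ and $b$. Let $U\sim\mu_a$ and $\hat X\sim q_a(\cdot|U)$. The triples $(0,a,\lambda_k)$ give

$$\mathcal W_2\big(\mathrm{Law}(U+kh\hat X),\mathrm{Law}(U+khX)\big)\le\varepsilon\sqrt d,\qquad0\le k\le n.\tag{13}$$

The case $k=n$ implies $\mathbb E|\hat X|^2\le Cd$. Define

$$\mathcal I(\gamma)=\mathrm I(X;\gamma X+W_\gamma),\qquad\hat{\mathcal I}(\gamma)=\mathrm I(\hat X;\gamma\hat X+W_\gamma\mid U),$$

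$$\delta(\tau)=\mathcal I(a+\tau)-\mathcal I(a)-\hat{\mathcal I}(\tau).$$

The derivative of each of $\mathcal I$ and $\hat{\mathcal I}$ is half the corresponding minimum mean squared error (Guo et al., 2005). Both functions are therefore nondecreasing and $Cd$-Lipschitz.

**Step 1: a recursion for $\delta$.** Fix $\tau=kh$ with $1\le k\le n-2$, and let $\lambda=a+\tau$. Let $Y$ and $X'$ be as in (3) for the levels $a$ and $\lambda$, and put

$$Z'=Y+hX',\qquad Z=Y+h\hat X,\qquad Z^*=(\lambda+h)X+W_\lambda.$$

We apply Lemma 3 several times with $M\le C$ and $w=\varepsilon\sqrt d$. Since $\varepsilon\le\tau/T$, each application has error at most

$$e_\tau=Cd\,\varepsilon\,\tau^{-3/4}.$$

By the Cauchy–Schwarz and Jensen inequalities, the same bound holds on average when the lemma is applied conditionally on $U$, with $\mathbb EM\le C$ and $\mathbb Ew^2\le\varepsilon^2d$.

Let $\rho(z|u)$ and $\rho(z)$ be the conditional and marginal densities of $Z$. Then

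$$\mathrm I(U;Y)\ \ge\ \mathrm I(U;Z')\ \ge\ \mathbb E\log\frac{\rho(Z'|U)}{\rho(Z')}\ \ge\ \mathrm I(U;Z)-2e_\tau.\tag{14}$$

The first inequality is data processing along $U\to Y\to Z'$. The second is the Donsker–Varadhan inequality, since $\rho(z|u)/\rho(z)$ has $\mu_a$-mean one for every $z$. The third is Lemma 3, applied conditionally and marginally, with the defect of the triple $(a,\lambda,\lambda+h)$.

By (13), the laws of $Y$ and $Z$ are within $\varepsilon\sqrt d$ of $\mu_\lambda$ and $\mathrm{Law}(Z^*)$, respectively. Lemma 3 gives

$$H(Y)\le H(\mathrm{Law}(Y),\mu_\lambda)\le H(\mu_\lambda)+e_\tau,$$

$$H(Z)\ge H(\mathrm{Law}(Z^*),\rho)-e_\tau\ge H(Z^*)-e_\tau.$$

With $G(v)=\frac d2\log(2\pi ev)$, the remaining entropies are

$$H(\mu_\lambda)=\mathcal I(\lambda)+G(\lambda),\qquad H(Z^*)=\mathcal I\big((\lambda+h)^2/\lambda\big)+G(\lambda),$$

$$H(Y|U)=\hat{\mathcal I}(\tau)+G(\tau),\qquad H(Z|U)=\hat{\mathcal I}\big((\tau+h)^2/\tau\big)+G(\tau).$$

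Substituting into (14),

$$\mathcal I\Big(\lambda+2h+\frac{h^2}\lambda\Big)-\hat{\mathcal I}\Big(\tau+2h+\frac{h^2}\tau\Big)\le\mathcal I(\lambda)-\hat{\mathcal I}(\tau)+4e_\tau.$$

Since $\mathcal I$ is nondecreasing and $\hat{\mathcal I}$ is $Cd$-Lipschitz,

$$\delta(\tau+2h)\le\delta(\tau)+Cd\,h^2/\tau+4e_\tau.$$

Start from $\tau=h$ or $\tau=2h$, according to the parity of $n$. There $\delta(\tau)\le Cdh$. Summing, and using $\sum_{k\le n}(kh)^{-3/4}\le Cn$, we obtain

$$\delta(T)\le Cd\Big(\frac{\log n}n+n\varepsilon\Big).\tag{15}$$

**Step 2: from $\delta$ to $D$.** Now let $Y=U+T\hat X+W_T$. Expanding $D(a,b)=-H(Y|U)-\mathbb E\log P^*_{a,b}(U,Y)$ by (2) gives

$$D(a,b)=\delta(T)+\big[H(\mathrm{Law}(Y),\mu_b)-H(\mu_b)\big]+\Big[\frac b{2aT}\,\mathbb E\Big|U-\frac abY\Big|^2-\frac d2\Big].$$

The first bracket is at most $Cd\varepsilon$, by (13) and Lemma 3. By the algebraic identity (9), the second bracket equals

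$$\frac T{2ab}\big(\mathbb E|U-a\hat X|^2-ad\big).$$

The function $s\mapsto\mathbb E|U+s\hat X|^2-\mathbb E|U+sX|^2$ is a polynomial of degree at most two. By (13), its absolute value is at most $Cd\varepsilon$ at the points $0$, $\lfloor n/2\rfloor h$ and $T$, which are at least $T/3$ apart. By Lagrange interpolation, it is at most $Cd\varepsilon$ at $s=-a$. Since $\mathbb E|U-aX|^2=ad$, the second bracket is also at most $Cd\varepsilon$. Together with (15), this proves the theorem. ∎

## B Additional Technical Results

**Proposition 2.** *Fix $0<a<b$ and $n\ge2$, and let $h=(b-a)/n$. There are denoisers in dimensions $d\to\infty$, with $\int|x|^2p(\mathrm dx)\le d$, whose defects on the grid of Theorem 4 all tend to zero, while*

$$\liminf_{d\to\infty}\frac{D(a,b)}d\ge\frac12\log\Big(1+\frac h{2(1+a)}\Big).$$

*Proof.* The Gaussian channel at level $a+h$ has capacity $\frac12\log(1+a+h)$ under a unit power constraint. By the coding theorem (Cover and Thomas, 2006, Chapter 9), there are $M=\lceil(1+a+h/2)^{d/2}\rceil$ distinct codewords of norm at most $\sqrt d$ whose decoding error at that level tends to zero. Let $p$ be uniform on them, and set $q_\lambda=q^*_\lambda$ for $\lambda\ne a$.

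To define $q_a$, partition $\mathbb R^d$ into cubes of side $1/m$. Split each cube $Q$ into Borel pieces of $\mu_a$-mass $\mathbb P(U\in Q,X=x)$, one for each codeword $x$. Let $f_m=x$ on the piece assigned to $x$, and put $q_a(\cdot|u)=\delta_{f_m(u)}$. The pairs $(U,f_m(U))$ and $(U,X)$ can be coupled so that their second components agree and their first components differ by at most $\sqrt d/m$.

Triples that omit $a$ have zero defect. Triples $(0,a,c)$ have defect at most $1/m$. A triple $(a,\lambda,c)$ has squared defect at most $4(b-a)^2\,\mathbb P(X'\ne f_m(U))$. As $m\to\infty$, this probability tends to the error probability of a posterior draw at level $\lambda\ge a+h$. That is at most twice the optimal decoding error, so it tends to zero as $d\to\infty$.

Finally, $D(a,b)=\mathbb E\,\psi(U,f_m(U))$, where

$$\psi(u,x)=\mathrm{KL}\big(\mathcal N(u+(b-a)x,(b-a)I_d)\,\|\,P^*_{a,b}(u)\big)$$

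is nonnegative and lower semicontinuous. With $\mathcal I$ as in Appendix A.4,

$$\liminf_{m\to\infty}D(a,b)\ge\mathbb E\,\psi(U,X)=\mathcal I(b)-\mathcal I(a)\ge(1-o(1))\log M-\frac d2\log(1+a).$$

The last step uses Fano's inequality at level $b$ and the capacity bound at level $a$. Choosing $m$ large enough for each $d$ proves the claim. ∎
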